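# Reliability Thresholds of Probabilistic Models for Sparse Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Methods based on probabilistic models assume that a gradient estimate is accurate with probability $\theta$ and a function estimate with probability $\beta$. The remaining estimates are arbitrary. We determine how many candidate points an algorithm must return to include an $\epsilon$-stationary one, and find that a cardinality constraint changes the answer. Suppose that $1/3<\theta\le 1/2$ and that function estimates are unavailable or have $\beta\le1/3$. Without constraints, $\Theta(1/\epsilon)$ candidates are necessary and sufficient, in every dimension. Under the constraint $\|x\|_0\le K$, exponentially many are necessary, however many samples are drawn. With a hard thresholding method for the other cases, this shows that approximate $L$-stationarity has polynomial complexity if and only if $\theta>1/2$ or $\beta>1/3$.

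## 1 Introduction

We study the minimization of an expected loss over vectors with at most $K$ nonzero components,
$$
\min_{x\in\mathbb R^n}\ f(x):=\mathbb E[F(x,\xi)]\qquad\text{s.t.}\quad \|x\|_0\le K, \tag{1}
$$
where $\nabla f$ is $L_f$-Lipschitz. The feasible set is denoted by $C_K$, and $K=n$ is the unconstrained problem.

The constraint asks a statistical model to use few features. The expectation means that $f$ and $\nabla f$ can only be estimated, and the estimates may be wrong more often than right. As noted in [17], if 5% of the data are outliers, a minibatch of size 32 is clean with probability about $0.19$.

For exact gradients, Beck and Eldar [4] introduced $L$-stationarity and showed that Iterative Hard Thresholding [7] attains it. Unreliable estimates are the subject of the probabilistic models framework, developed with exact function values in [3, 9, 13] and with estimated ones in [6, 11]. Bergamaschi, Cristofari, Kungurtsev and Rinaldi [5] brought the framework to problem (1). Their result requires $\theta$ and $\beta$ to be sufficiently large, and gives $\bar L$-stationarity for a constant $\bar L$ that depends on the limit point. For unconstrained problems, $\theta<1/2$ is allowed in [13, 17], provided the function errors vanish, are bounded, or have bounded moments. Huang and Zhang [14] prove non-convergence of one particular method at low probabilities.

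When most data are corrupted, it is standard to return a list of candidates [2, 10]. The optimization results of [10] concern a fixed collection of losses that can be evaluated repeatedly, and those of [12] concern corruption that does not depend on the query point. Probabilistic models offer neither property. We know of no published result that says what their accuracy assumption permits when the algorithm is arbitrary.

We answer this question. Let $\Delta$ bound the initial gap and put $T=L_f\Delta/\epsilon^2$. The table gives the length of the shortest list that can be made to contain an $\epsilon$-stationary point. The exponential entries hold as soon as $T$ exceeds a fixed power of $K$.

| | unconstrained, $K=n$ | constrained, $3\le K<n$ |
|---|---|---|
| $\max\{\theta,\beta\}>1/2$ | $1$ | $1$ |
| $\theta\le1/2,\ \ 1/3<\beta\le1/2$ | $2$ | $2$ |
| $1/3<\theta\le1/2,\ \ \beta\le1/3$ | $\Theta(\sqrt T)$ | $\ge2^{K-3}$ |
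| $\theta\le1/3,\ \ \beta\le1/3$ | $\ge2^{K-3}$ | $\ge2^{K-3}$ |

The third row is the main result. With gradient estimates alone, the critical probability is $1/3$ without the constraint and $1/2$ with it. The reason is topological. A smooth function whose gradient stays away from zero has connected sublevel sets, which is the principle behind the mountain pass theorem [1]. We show that this forces all objectives compatible with the data to share one route of descent. The principle fails on $C_K$, and we use the failure to hide exponentially many routes behind two gradients per point.

Section 2 recalls the optimality conditions. Section 3 states the accuracy assumption and an algorithm. Section 4 proves the upper bounds and Section 5 the lower bounds. Section 6 discusses what remains open.

## 2 Background

**Definitions and Preliminaries.** We write $[x]_i$ for the components of $x$, $M_K(x)$ for the $K$th largest of their absolute values, and $P_{C_K}$ for the set-valued projection onto $C_K$. The norm $\|v\|_*$ is the Euclidean norm of the $\min\{2K,n\}$ components of $v$ of largest magnitude. The class $\mathcal F$ consists of the functions $f\ge0$ on $\mathbb R^n$ with $f(0)\le\Delta$ and $L_f$-Lipschitz gradient. We fix $L=\lambda L_f$ with $\lambda>1$, and assume $T\ge1$.

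**Optimality Conditions.** A point $x\in C_K$ is $L$-stationary if $x\in P_{C_K}(x-\nabla f(x)/L)$ [4]. We measure the violation by the gap of the forward-backward envelope [18].

**Definition 1.** A point $x\in C_K$ is *$\epsilon$-stationary* if $\chi(x)\le\epsilon$, where $\chi\ge0$ is given by
$$
\chi(x)^2=2L\max_{x'\in C_K}\Big\{-\nabla f(x)^T(x'-x)-\tfrac L2\|x'-x\|^2\Big\}.
$$

The function $\chi$ is continuous and vanishes exactly at the $L$-stationary points. For $K=n$ it equals $\|\nabla f\|$.

**Lemma 1.** *Let $x\in C_K$. Then $|[\nabla f(x)]_i|\le\chi(x)$ whenever $[x]_i\ne0$, and $\|\nabla f(x)\|_\infty\le\chi(x)+LM_K(x)$.*

*Proof.* If component $i$ can be changed without leaving $C_K$, changing it by $-[\nabla f]_i/L$ gives $|[\nabla f]_i|\le\chi$. Otherwise, make this change and also set the smallest nonzero component to zero. This gives $\chi^2\ge[\nabla f]_i^2-2L\chi M_K-L^2M_K^2$. ∎

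**Iterative Hard Thresholding.** Put $L'=(L+L_f)/2$, $\gamma=\epsilon^2/(8L)$ and $\tau=\sqrt{(L-L_f)\gamma}$. For $x\in C_K$ and $g\in\mathbb R^n$, let
$$
x^+\in P_{C_K}(x-g/L'),\qquad q=g^T(x^+-x)+\tfrac{L'}2\|x^+-x\|^2 .
$$
We call the pair $(x,g)$ *accurate* if $\|g-\nabla f(x)\|_*\le\tau$, and *final* if $q\ge-3\gamma$.

**Lemma 2.** *Let $(x,g)$ be accurate. If it is final, then $\chi(x)\le\epsilon$. Otherwise $f(x^+)\le f(x)-2\gamma$.*

*Proof.* For $x'\in C_K$, the vector $d=x'-x$ has at most $2K$ nonzeros. Hence
$$|(g-\nabla f(x))^Td|\le\tau\|d\|\le\gamma+\tfrac{L-L_f}4\|d\|^2.$$
Since $x^+$ minimizes $g^Td+\frac{L'}2\|d\|^2$, we get $q\le\gamma-\chi(x)^2/(2L)$. Smoothness gives $f(x^+)\le f(x)+q+\gamma$. Both claims follow. ∎

## 3 Branching Iterative Hard Thresholding Algorithm

**Accuracy Estimates.** In each *call*, an algorithm chooses a point $x\in\mathbb R^n$ and a tolerance $\delta>0$, and receives a gradient estimate $g$ or a function estimate $v$.

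**Assumption 1.** There are $\theta\in(0,1]$ and $\beta\in[0,1]$ such that, conditionally on the past,
$$
\mathbb P\big(\|g-\nabla f(x)\|_*\le\delta\big)\ge\theta,\qquad \mathbb P\big(|v-f(x)|\le\delta\big)\ge\beta .
$$

The case $\beta=0$ means that there are no function estimates. In [5, 11], $\beta$ refers jointly to the two function estimates of an iteration. In that convention our upper bounds hold unchanged, and our lower bounds hold with the bound on $\beta$ squared.

**Definition 2.** The *list size* $N^*$ is the least $N$ for which some randomized algorithm has the following property. For every $f\in\mathcal F$ and all estimates satisfying Assumption 1, it makes finitely many calls and returns at most $N$ feasible points, and with probability at least $2/3$ one of them is $\epsilon$-stationary.

Constants in $O(\cdot)$ may depend on $\theta,\beta,\lambda$, and $\rho\in(0,1/2]$ is a failure probability. The next lemma is the usual list version of the median trick [16].

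**Lemma 3.** *Suppose a type of call is accurate with probability greater than $1/(m+1)$. Then $O(\log(1/\rho))$ calls at $x$ yield a list of at most $m$ estimates which, with probability at least $1-\rho$, has an entry with error at most $5\delta$.*

*Proof.* By Azuma's inequality, with probability at least $1-\rho$, more than $N/(m+1)$ of $N=O(\log(1/\rho))$ answers are accurate. Call an answer heavy if more than $N/(m+1)$ answers lie within $2\delta$ of it. Return a maximal set of heavy answers at mutual distance greater than $4\delta$. Their $2\delta$-balls are disjoint, so there are at most $m$ of them. Every accurate answer is heavy, and so lies within $4\delta$ of one of them. ∎

Values and gradients arrive in separate lists, so they have to be matched.

**Proposition 1.** *Let $m\in\{1,2\}$, $\beta>1/(m+1)$ and $x\in C_K$. With $O(\log(1/\rho))$ calls at points with at most $5K$ nonzeros, one can compute a list $\mathcal M(x)$ of at most $m$ pairs $(v,g)$. With probability at least $1-\rho$, one of them satisfies $|v-f(x)|\le\gamma/2$ and $\|g-\nabla f(x)\|_*\le\tau$.*

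*Proof.* Let $r>0$, $\eta=L_fr^2$ and $\mathcal B=\{d:\|d\|_0\le2K,\ \|d\|\le r\}$. By Lemma 3, obtain $m$ values with error $\eta$ and $\lfloor1/\theta\rfloor$ gradients with error $L_fr$. Each combination gives a candidate $A(d)=v+g^Td$. We use the distance
$$\max_{\mathcal B}|A-A'|=|v-v'|+r\|g-g'\|_*.$$
The correct candidate satisfies $|A(d)-f(x+d)|\le3\eta$ on the convex hull of $\mathcal B$.

Suppose $m+1$ candidates are at mutual distance greater than $80\eta$. We claim that at some $d$, on a segment with ends in $\mathcal B$, their values differ pairwise by more than $8\eta$. This is clear for $m=1$. For $m=2$, choose $d_1\in\mathcal B$ with $|A_1-A_2|>80\eta$. After exchanging the labels 1 and 2 if necessary, $|A_3-A_2|>40\eta$ at $d_1$. Choose $d_2\in\mathcal B$ with $|A_1-A_3|>80\eta$, and take four equally spaced points from $d_1$ to $d_2$. An affine function bounded by $8\eta$ at two of them is bounded by $40\eta$ on the segment. So each of the three differences rules out at most one of the four points, which proves the claim.

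Compute a list of $m$ values at $x+d$ with error $\eta$. Discard every candidate whose prediction is farther than $4\eta$ from all entries. This removes at least one candidate and keeps the correct one. After $O(1)$ such steps, a maximal set of candidates at mutual distance greater than $80\eta$ has at most $m$ elements. One of them has errors at most $81L_fr^2$ and $81L_fr$. It remains to take $r=c\epsilon/L_f$ with $c=c(\lambda)$ small. ∎

**Algorithm Description.** The method keeps at most two pairs $(x,g)$ and a target value that falls by $\gamma$ per iteration. If two entries of $\mathcal M(x^+)$ meet the target, then the decrease is real whichever entry is correct. The other pair can then be forgotten.

> **Algorithm 1** (Branching Iterative Hard Thresholding)
>
> 1. Set $W_0=\{(0,g):(v,g)\in\mathcal M(0)\}$.
> 2. For $k=0,\dots,\lceil\Delta/\gamma\rceil-1$:
>    - A final pair of $W_k$ is its own successor.
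>    - The successors of any other $(x,g)\in W_k$ are the pairs $(x^+,g')$ with $(v',g')\in\mathcal M(x^+)$ and $v'\le\Delta-(k+\frac32)\gamma$.
>    - If two entries of one list $\mathcal M(x^+)$ pass this test, let $W_{k+1}$ consist of those two successors. Otherwise let it consist of all successors.
> 3. Return the points of the last set.

## 4 Convergence Theory

We begin with the cases in which one or two points suffice.

**Theorem 1.** *If $\theta>1/2$ or $\beta>1/3$, then $O(T\log(T/\rho))$ calls yield at most two points, one of which is $\epsilon$-stationary with probability at least $1-\rho$. If $\max\{\theta,\beta\}>1/2$, one point suffices.*

*Proof.* We use $O(T)$ lists, each with failure probability of order $\rho/T$, and work on the event that none fails. If $\theta>1/2$, Lemma 3 gives one accurate gradient at each point. By Lemma 2, iterating $x\mapsto x^+$ reaches a final pair within $\Delta/(2\gamma)$ steps.

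If $\beta>1/3$, run Algorithm 1. We have $|W_k|\le2$, and $|W_k|\le1$ when $\beta>1/2$. We claim that $W_k$ contains an accurate pair that is final or satisfies $f(x)\le\Delta-k\gamma$. This holds for $k=0$. Whenever the correct entry of $\mathcal M(x^+)$ passes the test, we have $f(x^+)\le\Delta-(k+1)\gamma$. This proves the inductive step when two entries of one list pass. Otherwise all successors are kept. The pair given by the induction hypothesis is then either final, or has a correct entry that passes, by Lemma 2.

In the last set this pair is final, since otherwise $f(x^+)<0$. Lemma 2 completes the proof. ∎

The bound is optimal up to the logarithm, already for exact unconstrained problems [8]. Repeat the method with $\epsilon_j\to0$ and $\rho_j=2^{-j}$. By the Borel–Cantelli lemma, almost surely every limit of the returned pairs of points has a member that is $L$-stationary for the prescribed $L$.

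We now turn to gradient estimates alone, with $\theta>1/3$. **For the rest of this section $K=n$.** Lemma 3 leaves two possible gradients at each point, and no values are available to compare the resulting paths.

Call a nonempty family $\mathcal H\subseteq\mathcal F$ *two-valued* if $\{\nabla f(x):f\in\mathcal H\}$ has at most two elements for every $x$. The set $U$ where it has exactly two is open. We call its countably many components *cells*.

At a point of $U$, the gradient splits $\mathcal H$ into two classes. All gradients are $L_f$-Lipschitz, so the classes remain separated nearby. Since only two values are available, each class keeps a common gradient. The partition is therefore constant on each cell. Thus a cell carries two vector fields, its *branches*, and each is the gradient of a member of $\mathcal H$.

A *selection* is a vector field that equals the common gradient outside $U$ and one of the branches on each cell. It need not be the gradient of a member of $\mathcal H$.

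**Lemma 4.** *Every selection is $L_f$-Lipschitz and is the gradient of a potential $\phi$ with $\phi(0)=0$. For every bounded set $X$, the potential is bounded below on the union of the cells that meet $X$.*

*Proof.* Let $v$ be a selection. On the union of any one cell with $\mathbb R^n\setminus U$, it agrees with the gradient of a single member. A segment between two different cells contains a point outside $U$. Splitting the segment there proves the Lipschitz bound.

Two Lipschitz maps have the same Jacobian at almost every point where they coincide. Hence the Jacobian of $v$ is symmetric almost everywhere, and $v$ is a gradient.

If a cell contains $x$ and a point $x'\in X$, then $\phi(x)=\phi(x')+f(x)-f(x')$ for some $f\in\mathcal H$. Here $f(x)\ge0$, and the members of $\mathcal F$ are uniformly bounded on $X$. ∎

Order the branches of a cell $B$. Let $\psi_B$ be the change in the potential when the first branch is replaced by the second. Then $\psi_B(0)=0$, and $\nabla\psi_B$ is $2L_f$-Lipschitz and vanishes outside $B$. In particular, $\psi_B$ is constant on every connected open set disjoint from $B$, such as another cell.

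Call a branch or a selection *steep* if its norm is at least $\epsilon$ everywhere on its domain. The next lemma says that all steep selections end up on the same side of every cell.

**Lemma 5.** *For each cell $B$ there is a number $c_B$ with the following property. For every steep selection, with potential $\phi$, we have $\psi_B=c_B$ on all sufficiently low sublevel sets $\{\phi<a\}$.*

*Proof.* The flow $\dot x=-\nabla\phi/\|\nabla\phi\|$ exists for all time and decreases $\phi$ at rate at least $\epsilon$. Each set $\{\phi<a\}$ is therefore nonempty. It is also connected: join two of its points by a segment, and apply the flow until the whole segment lies in the set. By Lemma 4, the low sublevel sets avoid $B$. So $\psi_B$ equals a constant $c(\phi)$ on them.

Suppose that $c(\phi)\ne c(\phi')$ for two steep selections, and let $S,S'$ be such low sublevel sets of $\phi,\phi'$. Form a third steep selection, with potential $\phi''$, as follows. It uses the branch of $\phi$ on every cell other than $B$ on which $\psi_B=c(\phi)$, and the branch of $\phi'$ on all remaining cells.

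Then $\phi''-\phi$ is constant on $S$, and $\phi''-\phi'$ is constant on $S'$. Hence every sublevel set of $\phi''$ meets both $S$ and $S'$. This contradicts the constancy of $\psi_B$ on the low sublevel sets of $\phi''$. ∎

**Proposition 2.** *For every two-valued family $\mathcal H\subseteq\mathcal F$ there is a probability measure $\pi$ on $\mathbb R^n$ such that*
$$
\pi\{x:\|\nabla f(x)\|<\epsilon\}\ge\frac1{4\sqrt T}\qquad\text{for all }f\in\mathcal H .
$$

*Proof.* If the common gradient has norm below $\epsilon$ somewhere outside $U$, one point suffices. If some cell has no steep branch, the uniform measure on two points suffices. Assume that neither happens.

Order the branches of each cell so that the first is steep. If both are steep, order them so that $c_B\le0$. This is possible because reversing the order changes the sign of $c_B$. If the second branch is not steep, *mark* a point of the cell where its norm is below $\epsilon$.

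Let $\phi$ be the potential of the selection of first branches, and let $x(t)$ be its unit-speed descent trajectory from $0$. Put $\ell=2\Delta/\epsilon$, and let $\mathcal C$ be the set of cells that meet $x([0,\ell])$.

*Step 1: every member uses marked cells of $\mathcal C$.* By Lemma 4, the trajectory eventually leaves the union of $\mathcal C$ for good. Let $t^*$ be the supremum of $\ell$ and of the times at which it lies in this union, and put $y=x(t^*)$. Then $\phi(y)\le-2\Delta$.

For $B\in\mathcal C$ we have $\psi_B(y)=c_B$, because the trajectory avoids $B$ after $t^*$. For $B\notin\mathcal C$, the function $\psi_B$ vanishes on $x([0,\ell])$. It therefore vanishes on every cell of $\mathcal C$, and by continuity at $y$.

Let $f\in\mathcal H$. Integrating $\nabla f-\nabla\phi$ along the trajectory shows that $f(y)-f(0)-\phi(y)$ is the sum of $\psi_B(y)$ over the cells where $f$ uses the second branch. The sum converges absolutely. Let $S_f$ consist of those among these cells that are marked and belong to $\mathcal C$. Unmarked cells have $c_B\le0$, and $f(y)-f(0)\ge-\Delta$. Therefore
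$$
\sum_{B\in S_f}c_B\ge\Delta . \tag{2}
$$

*Step 2: a large $c_B$ takes time.* Let $\tau_B$ be the time spent in $B$ during $[0,\ell]$. We claim that
$$
|c_B|\le L_f\tau_B^2\quad\text{for all }B\in\mathcal C\text{ with at most one exception }B_0. \tag{3}
$$
Let $B\ne B'$ belong to $\mathcal C$. Let $a$ be the value of $\psi_B$ on $B'$, and $a'$ the value of $\psi_{B'}$ on $B$. The product $(\psi_B-a)(\psi_{B'}-a')$ has zero gradient everywhere and vanishes on $B$. It is thus identically zero. Evaluating it at $y$ gives $c_B=a$ or $c_{B'}=a'$.

Say $c_B=a$. The trajectory visits $B'$ during $[0,\ell]$, so $|c_B|\le\int_0^\ell\|\nabla\psi_B(x(t))\|\,dt$. Each maximal subinterval of $[0,\ell]$ spent in $B$ has an endpoint where $\nabla\psi_B=0$. An interval of length $s$ therefore contributes at most $L_fs^2$, and so $|c_B|\le L_f\tau_B^2$. One of any two cells thus satisfies the bound, which proves (3).

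*Step 3: the measure.* With probability $1/2$, output the mark of $B_0$. Otherwise draw $t$ uniformly from $[0,\ell]$ and output the mark of the cell containing $x(t)$. If the required cell or mark does not exist, output $0$.

The mark of any cell in $S_f$ has $\|\nabla f\|<\epsilon$. So if $B_0\in S_f$, we succeed with probability at least $1/2$. Otherwise (2) and (3) give
$$
\sum_{B\in S_f}\tau_B\ge\Big(\sum_{B\in S_f}\tau_B^2\Big)^{1/2}\ge\sqrt{\Delta/L_f}.
$$
We then succeed with probability at least $\sqrt{\Delta/L_f}/(2\ell)=1/(4\sqrt T)$. ∎

A compactness argument passes from exact families to finitely many inexact calls.

**Theorem 2.** *If $K=n$ and $\theta>1/3$, then $N^*\le\lceil10\sqrt T\rceil$, for every $n$ and without function estimates.*

*Proof.* Members of $\mathcal F$ satisfy $\|\nabla f(0)\|^2\le2L_f\Delta$. By the Arzelà–Ascoli theorem, $\mathcal F$ is a compact metrizable space under locally uniform $C^1$ convergence. Fix a dense sequence $x_1,x_2,\dots$ in $\mathbb R^n$. Call a nonempty closed family *$m$-tight* if, at each of $x_1,\dots,x_m$, its gradients lie in two balls of radius $1/m$.

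We claim that, for some $m$, every $m$-tight family admits a measure as in Proposition 2 with the bound $1/(5\sqrt T)$. Otherwise, choose a counterexample $\mathcal H_m$ for each $m$. A subsequence converges in the Hausdorff metric to a closed family $\mathcal H$. This family is two-valued, because three distinct gradients at a point would persist at some $x_i$, and then in $\mathcal H_m$ for large $m$.

Let $\pi$ be the measure given by Proposition 2 for $\mathcal H$. By Fatou's lemma, $f\mapsto\pi\{\|\nabla f\|<\epsilon\}$ is lower semicontinuous. It therefore exceeds $1/(5\sqrt T)$ on a neighborhood of $\mathcal H$. That neighborhood contains some $\mathcal H_m$, a contradiction.

Now use Lemma 3 to compute, at each of $x_1,\dots,x_m$, two rational vectors. With probability at least $5/6$, one of the two is within $1/m$ of the gradient at every one of these points. The members of $\mathcal F$ consistent with the lists then form an $m$-tight family containing $f$. Return $\lceil10\sqrt T\rceil$ independent samples from its measure. The failure probability is at most $1/6+e^{-2}<1/3$. ∎

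**Remark 1.** The connectedness used in Lemma 5 fails on $C_K$. The function $-[x]_1-[x]_2$ has $\chi\ge1$ on $C_1\subset\mathbb R^2$, yet its negative sublevel sets have two components. They merge at a point with $K-1$ nonzeros. Lämmel and Shikhman [15] identified such points as saddles in their Morse theory for $C_K$. The next section exploits the fact that they need not be $L$-stationary.

## 5 Lower Bounds

All our lower bounds come from the following observation.

**Lemma 6.** *Suppose that $N_0$ functions in $\mathcal F$ have at most $p$ different gradients and $q$ different values at each point of $\mathbb R^n$. Suppose also that no feasible point is $\epsilon$-stationary for two of them, and that $\theta\le1/p$ and $\beta\le1/q$. Then for every algorithm that produces $N$ points, there is an instance on which these include an $\epsilon$-stationary point with probability at most $N/N_0$. In particular, $N^*\ge2N_0/3$.*

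*Proof.* Answer each call with an independent uniform element of the set of possible gradients or values. This satisfies Assumption 1 for every function in the family, and the answers do not depend on which one is the objective. Average over the family. ∎

Fix a smooth nondecreasing function $\kappa$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$.

### 5.1 Two Elementary Families

Let $f_\pm(x)=\frac{L_f}2\|x\mp(a,0,\dots,0)\|^2$ with $a=\sqrt{2\Delta/L_f}$. Suppose $x$ is $\epsilon$-stationary for both. Lemma 1 gives $L_fa\le\epsilon$ if $[x]_1\ne0$, and $L_fa\le(1+\lambda)\epsilon$ if $[x]_1=0$. Hence
$$
N^*\ge2\qquad\text{if }\theta,\beta\le1/2\text{ and }T\ge(1+\lambda)^2. \tag{4}
$$

Next let $K=n$, $\ell=(\Delta\|\kappa''\|_\infty/L_f)^{1/2}$ and $N_0=\lfloor\Delta/(2\epsilon\ell)\rfloor$. For each residue $h$ modulo $N_0$, put
$$
f_h(x)=\Delta-2\epsilon[x]_1+\Delta\sum_{j\ge0,\ j\equiv h}\kappa([x]_1/\ell-j).
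$$
Each period loses at most $\Delta$ and regains $\Delta$, so $f_h\in\mathcal F$. For $j\ell\le[x]_1\le(j+1)\ell$, the functions with $h\not\equiv j$ have slope $-2\epsilon$ and take at most two values. Lemma 6 applies with $(p,q)=(2,3)$. For an absolute constant $c>0$ and large $T$, it gives
$$
N^*\ge c\sqrt T\qquad\text{if }K=n,\ \theta\le1/2,\ \beta\le1/3. \tag{5}
$$

### 5.2 An Exponential Family

Let $K=D+2$ with $D\ge1$, and let $n>K$. Write $x=(s,y,z)\in\mathbb R\times\mathbb R^D\times\mathbb R^{n-D-1}$. We write "poly" for any quantity bounded by $K^C$, where $C$ depends only on $\lambda$.

We construct functions $f_h$ indexed by $h\in\{\pm1\}^D$. They share a valley that splits again and again as $s$ grows. A *round* consists of $D$ splits, and $h$ prescribes one route through each round. Along every other route, $f_h$ passes over a ridge and then resumes its descent from a higher level. In the unconstrained problem the ridge would contain a saddle point. Here the variables $z$ make it free of stationary points.

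**The valley.** Let $\mathcal K\subset[2,3]$ be the middle-thirds Cantor set. Its generation $k\ge0$ consists of $2^k$ intervals of length $3^{-k}$. Their open middle thirds are the *gaps* of generation $k$. Define
$$
d(\omega)=12\frac{(\omega-a)(b-\omega)}{b-a}\ \text{ on a gap }(a,b),\qquad d(\omega)=12\operatorname{dist}(\omega,\mathcal K)\ \text{ elsewhere}.
$$
Then $d\ge6\operatorname{dist}(\cdot,\mathcal K)$. Put
$$
P=4(D+1),\quad a_i=P+32(i-1),\quad e_l=a_l+4,\quad E_l=e_l/d^2\in(0,\infty],
$$
for $1\le i\le D+1$ and $1\le l\le D$. Note that $P<e_l<9P$. On a gap of generation $j$ with midpoint $c$, setting $v=3^j(\omega-c)$ gives
$$
E_l=9^je_l(1-36v^2)^{-2},\qquad E_l'=144\,e_l\,v\,d^{-3}. \tag{6}
$$

Let $\hat s$ be a fixed smooth nondecreasing function of $s$ that equals $s$ for $s\ge1/200$ and a positive constant for $s\le0$. Put $\omega=y/\hat s$, $\xi_0=\hat s$ and $\xi_l=E_l(\omega_l)$. For a number $w\le1/(9P)$ with $1/w=\text{poly}$, chosen later, define a smoothed minimum $\sigma>0$ by
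$$
\sum_{l=0}^D(1+w-\xi_l/\sigma)_+^3=w^3 .
$$
It is a $C^2$, positively homogeneous function of $\xi$, and $\sigma\le\min_l\xi_l$. Implicit differentiation and Euler's identity show that $p_l=\partial\sigma/\partial\xi_l$ satisfies
$$
p_l\ge0,\qquad p_l>0\iff\xi_l<(1+w)\sigma,\qquad 1-w\le\sum_lp_l\le1. \tag{7}
$$

If $\sigma\ge P$, there is a unique representation $\sigma=9^k(a_i+t)$ with $k\ge0$, $1\le i\le D+1$ and $0\le t<32$. We say that $x$ lies in *block $i$ of round $k$*, at time $t$. Put $\bar u=1/(48P)$.

**Lemma 7.** *Let $x$ lie in block $i$ of round $k$, at time $t$.*

1. *We have $\omega\in[3/2,7/2]^D$. Each $\omega_l$ has a unique nearest interval of generation $k$. If $c_l$ is its midpoint, then $u_l:=3^k(\omega_l-c_l)\in[-1,1]$.*
2. *We have $|u_l|\ge\bar u$ if $l<i$, and also if $l=i$ and $t\ge5$.*
3. *If $l\ge1$ and $p_l>0$, then $|E_l'(\omega_l)|\ge27^k$, unless $l=i$, $|u_i|<\bar u$ and $3<t<5$.*
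4. *If $i\le D$, $p_i>0$ and $t\le3$, then $|u_i|>1/2$ and $E_i'(\omega_i)$ has the sign of $-u_i$.*

*Proof.* From $E_l\ge\sigma\ge9^kP$ we get $d(\omega_l)\le3^{1-k}$. So $\omega_l$ is within $3^{-k}/2$ of $\mathcal K$. A tie between two intervals occurs only at the midpoint of an earlier gap, where $E_l\le9^{k-1}e_l<\sigma$. This proves part 1.

If $|v|<\bar u$ in (6), then $9^je_l\le E_l<9^j(e_l+1)$. Together with $\sigma\le E_l$, this gives part 2. If moreover $p_l>0$, then (7) gives $|9^{-j}\sigma-e_l|<1$, which is the exceptional case of part 3. In all other cases we use $e_ld^{-3}\ge27^kP/3$. It yields $|E_l'|\ge48P|v|\,27^k\ge27^k$ on a gap, and $|E_l'|=24e_ld^{-3}\ge27^k$ outside $[2,3]$.

In part 4, (7) gives $E_i<9^ke_i$. So $\omega_i$ lies outside its nearest interval of generation $k$, and there $E_i$ increases toward that interval. ∎

**The ridge.** Put $H=90P$, and choose the following smooth functions.

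- The tilt $\alpha(t)$ is supported in $[1,7]$ and equals an absolute constant $\alpha_0>0$ on $[2,6]$. It satisfies $|\alpha|,|\alpha'|\le1/4$.
- The lift $r(t)$ is nondecreasing, with $r=0$ for $t\le2$ and $r=H$ for $t\ge14$. It satisfies $r'\ge2$ on $[3,8]$, $r'=2$ on $[8,10]$, $r'>1$ on $[10,11)$, $r'=1$ on $[11,13]$, and $r'<1$ on $(13,14]$. Its first two derivatives are $O(P)$, and $r'$ does not depend on $D$ for $t\ge8$.
- The bump $b_1(t)$ is positive on $(9,13)$ and zero elsewhere. It satisfies $b_1'\le0$ on $[10,11]$, $b_1'<0$ on $[11,13)$, and $|b_1|,|b_1'|\le1/2$. We put $b_2(t)=b_1(24-t)$, and $b_j=0$ for $j\ge3$.
- The truncation $\varsigma$ is the identity on $[-1,1]$, with $|\varsigma|\le2$, $|\varsigma'|\le1$ and $\varsigma''$ bounded.

With $\nu(u)=1-\kappa(u/\bar u)$, define
$$
J(t,u,\zeta)=-\alpha(t)u+\nu(u)\big[r(t)-b_1(t)\varsigma(\zeta_1)-b_2(t)\varsigma(\zeta_2)\big].
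$$

**The family.** In block $i$ of round $k$, call $h$ *alive* if $\operatorname{sign}u_l=h_l$ for all $l<i$, and *dead* otherwise. With $u=u_i$ and $\zeta=3^{-k}z$, define $J_h$ as follows.

| | $h$ alive | $h$ dead |
|---|---|---|
| $i\le D$ | $J(t,h_iu,\zeta)$ | $H+J(t,u,\zeta)-H\nu(u)\kappa(t-16)$ |
| $i=D+1$ | $H\kappa(t-1)$ | $H$ |

Put $\Psi_h=0$ for $\sigma<P$, and $\Psi_h=H(9^k-1)/8+9^kJ_h$ in round $k$. Finally, let
$$
f_h=10P-\sigma+\Psi_h+Q(\hat s-\sigma)+\tfrac12\|z\|^2+A\,\Pi, \tag{8}
$$
$$
\Pi=\big(\tfrac1{100}-s\big)_+^2+\sum_{l=1}^D\big[(s-y_l)_+^2+(y_l-4s)_+^2\big].
$$
Here $Q=O(P)$ is an upper bound for $1+|\partial_tJ_h|$, and $A=\text{poly}$ is chosen later.

**Lemma 8.** *The functions $f_h$ are nonnegative, with $f_h(0)\le\text{poly}$. At each point they have at most two gradients and three values. There is $\Lambda=\text{poly}$ such that the functions $\tilde f_h(s,y,z)=f_h(s/\Lambda,y/\Lambda,z)$ have $L_0$-Lipschitz gradients, for an absolute constant $L_0$.*

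*Proof.* By Lemma 7, the midpoints $c_l$ and the signs that decide whether $h$ is alive are locally constant. Near the start of a block, $J_h$ equals $0$ if $h$ is alive and $H$ if it is dead. Near the end of a block $i\le D$, the same holds for the status of $h$ in the next block. At the end of a round, $J_h=H$ for all $h$. So the pieces fit together smoothly.

Locally, $f_h$ depends on $h$ through at most three classes: dead, alive with $h_i=1$, and alive with $h_i=-1$. This gives at most three values. For $i\le D$ and $t\le16$, the first two classes have the same gradient. For $t>16$, the last two do. The last block has only two classes.

We have $J_h\ge-1/4$. In round $k$, this gives $\Psi_h-\sigma\ge H(9^k-1)/8-9^k(9P+1)$. The right side is at least $-10P$ for $k=0$ and nonnegative for $k\ge1$. Hence $f_h\ge0$. The bound at the origin follows from (8).

For smoothness, let $j\in\{1,2\}$. Since $|d'|\le12$ and $|d''|\le72/d$, we have $|E_l^{(j)}|=O(E_l/d^j)$. Also $1+|\omega_l|\le4+d$. If $p_l>0$, then $d^{-2}\le\sigma\le\hat s$, and the chain rule gives $\|\nabla^j\xi_l\|=O(\sigma\hat s^{-j/2})$. The same bound holds for $\xi_0$ if $p_0>0$.

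Some term in the equation for $\sigma$ is at least $w^3/(D+1)$. So the $j$th derivatives of $\sigma$ with respect to $\xi$ are at most $\text{poly}\cdot\sigma^{1-j}$. Consequently
$$
\|\nabla^j\sigma\|\le\text{poly}\cdot\sigma^{1-j/2}. \tag{9}
$$
In round $k$, the $j$th derivatives of $t$, $u$ and $\zeta$ are therefore at most $\text{poly}\cdot3^{-kj}$. So the Hessian of $9^kJ_h$ is at most poly, uniformly in $k$. The other terms of (8) have poly-Lipschitz gradients. Finally, the $z$-block of the Hessian is bounded by $1+\|\varsigma''\|_\infty$. Stretching $(s,y)$ makes the other blocks at most $1$ in norm. ∎

**Lemma 9.** *Let $L=\lambda L_0$. One can choose $w$, $A$ and $\chi_0=1/\text{poly}$ so that each point of $C_K$ is $\chi_0$-stationary for at most one $\tilde f_h$.*

*Proof.* Let $\eta<\min\{\alpha_0,1/8\}$ be a positive constant depending only on $\lambda$, specified in case (d) below. Take $w=\min\{1/(9P),\eta/(4Q)\}$. Consider a $\chi_0$-stationary point of $\tilde f_h$, with $\chi_0\le\eta$. Let $x=(s,y,z)$ be the corresponding unstretched point, and put $G=\|\nabla_{(s,y)}f_h(x)\|_\infty$.

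There are only $K-1$ variables $(s,y)$, so $M_K\le\|z\|_\infty$. If $\sigma\ge P$, all these variables are positive, and Lemma 1 gives $G\le\Lambda\chi_0$. If $\sigma<P$, then $\nabla_zf_h=z$. Lemma 1 then gives $\|z\|_\infty\le\chi_0$ and $G\le(1+L)\Lambda\chi_0$. By the choice of $\chi_0$, we can thus make $G$ smaller than any prescribed $1/\text{poly}$.

**Case 1: $\sigma<P$.** The part of $f_h$ that depends on $(s,y)$ is $Q\hat s-(Q+1)\sigma+A\Pi$. Let $V=(1,\frac52,\dots,\frac52)\in\mathbb R^{D+1}$. Each affine expression in $\Pi$ decreases along $V$ at rate at least $1$.

If $s<1/200$ or $\omega\notin[0,5]^D$, one of these expressions is at least $1/200$. By (9), a large enough $A=\text{poly}$ then gives $\partial_Vf_h\le-1$. So assume $s\ge1/200$ and $\omega\in[0,5]^D$.

Suppose $p_0>0$. Any $l\ge1$ with $p_l>0$ has $E_l<e_l$, and so $\omega_l\notin[2,3]$. Since $\partial_V\omega_l=(5/2-\omega_l)/s$, this gives $\partial_V\xi_l\ge\xi_l/s$. The same holds for $l=0$. Euler's identity yields $\partial_V\sigma\ge\sigma/s\ge1-w$. Hence $\partial_Vf_h\le-1+(Q+1)w\le-1/2$.

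Suppose $p_0=0$. Then $s>\min_lE_l\ge P/576>1/100$. Along the direction $(1,\omega)$, the derivative of $\sigma$ is zero and that of $\Pi$ is nonnegative. So the derivative of $f_h$ is at least $Q$.

Each alternative contradicts the smallness of $G$.

**Case 2: $\sigma\ge P$.** Here $\Pi=0$ and $\hat s=s$. Put $\Theta=-t+J_h$ and $\mu_l=(Q-\Theta_t)p_l\ge0$. In the coordinates $(s,\omega)$,
$$
\partial_sf_h=\Theta_t+(Q-\Theta_t)(1-p_0),\qquad
\partial_{\omega_l}f_h=27^k\Theta_u\mathbf 1_{l=i}-\mu_lE_l' . \tag{10}
$$
The left sides are bounded in absolute value by $(1+4D)G$ and $sG$, respectively. If $p_0=0$, the first expression equals $Q$, which is impossible. Hence $s<(1+w)\sigma\le10P\,9^k$.

Lemma 7(3) now gives $\mu_l\le10PG$ for all $l\notin\{0,i\}$. In the last block, (7) and (10) therefore imply $|\Theta_t|\le\eta$. A dead $h$ has $\Theta_t=-1$, so $h$ is alive. This means that $h=(\operatorname{sign}u_l)_l$ is determined by $x$.

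It remains to exclude the blocks $i\le D$. Put $\mu=\mu_i$, and let $e=27^{-k}E_i'(\omega_i)$ if $p_i>0$ and $e=0$ otherwise. For small $G$, (7) and (10) give
$$
|\Theta_t+\mu|\le\eta,\qquad|\Theta_u-\mu e|\le\eta . \tag{11}
$$
If $h$ is alive and $h_i=-1$, reverse the signs of $u$ and $e$. Lemma 7 is unaffected, so we may assume that $J_h-J(t,u,\zeta)$ is constant for $t\le16$. There are four subcases.

(a) *$t\le2$, or $t\ge16$, or $u\ge\bar u$.* Here $\Theta_t\le-3/4$ and $|\Theta_u|\le1/4$. By Lemma 7(3), either $\mu=0$ or $|e|\ge1$. So $\mu\le1/4+\eta$, which contradicts the first inequality in (11).

(b) *$2<t\le3$ and $u<\bar u$, or $t>3$ and $0\le u<\bar u$.* Then $t<5$ by Lemma 7(2), and $\Theta_u=-\alpha_0+\nu'r\le-\alpha_0$. We have $\mu e\ge0$, by Lemma 7(4) in the first situation and by (6) in the second. This contradicts the second inequality in (11).

(c) *$3<t\le8$ and $u<0$.* Here $\Theta_t\ge3/4$, which contradicts (11) because $\mu\ge0$.

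(d) *$8<t<16$ and $u<0$.* This is the ridge. Since $\Theta_u=0$, Lemma 7(3) and (11) give $|\Theta_t|\le2\eta$. The variables $(s,y)$ are nonzero, so the cardinality constraint allows at most one nonzero $\zeta_j$.

We have $\partial_{z_j}f_h=3^k(\zeta_j-b_j\varsigma'(\zeta_j))$. Lemma 1 first gives $\|\zeta\|_\infty\le1$, so the truncation is inactive. We then obtain
$$
|r'-1-b_1'\zeta_1-b_2'\zeta_2|\le2\eta,\qquad|\zeta_j-b_j|\le\eta\ \text{ if }\zeta_j\ne0,\qquad\|\zeta-b\|_\infty\le\eta+L\|\zeta\|_\infty .
$$
For $\eta=0$, this system has no solution with $t\in[8,16]$:

- If $\zeta=0$, then $b_1=b_2=0$. So $t\notin(9,15)$ and $|r'-1|=1$.
- If $\zeta_1=b_1>0$, then $r'-1-b_1'b_1>0$.
- If $\zeta_2=b_2>0$, then $r'-1-b_2'b_2<0$.

The functions in the system do not depend on $D$, $k$ or $n$, and $|\zeta_j|\le\eta$ for $j\ge3$. By compactness in $(t,\zeta_1,\zeta_2)$, the system has no solution for some $\eta>0$ depending only on $\lambda$. This fixes $\eta$ and excludes the last subcase. ∎

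With a third gradient, no ridge is needed.

**Lemma 10.** *For $K=n=D+1$, there is a family as in Lemmas 8 and 9, with three gradients per point instead of two.*

*Proof.* Remove $z$ and the bumps, and put $Y=H+2(\sigma-P)$. In round $0$, let $J_h=Y$ for dead $h$. For alive $h$ in a block $i\le D$, use $J(t,h_iu)$ with a nondecreasing lift satisfying $r=0$ for $t\le2$, $r'\ge2$ for $t\ge3$, and $r=Y$ for $t\ge8$. For alive $h$ in the last block, use $Y\kappa(t-1)$. In all later rounds put $\Psi_h=Y$.

There are at most three local classes, and the bounds of Lemma 8 are proved in the same way. Wherever $h$ is dead, in all later rounds, and on the lifted side for $t>3$, the function $\Psi_h-\sigma$ has $\sigma$-derivative at least $3/4$. The first identity in (10) excludes these points. Case 1 and subcases (a) and (b) exclude all others, except those in the last block of round $0$ where $h$ is alive. ∎

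We can now collect the results.

**Theorem 3.** *There is $C=C(\lambda)$ such that the following hold for $T\ge C$.*

1. *If $\max\{\theta,\beta\}>1/2$, then $N^*=1$.*
2. *If $\theta\le1/2$ and $1/3<\beta\le1/2$, then $N^*=2$.*
3. *If $K=n$, $1/3<\theta\le1/2$ and $\beta\le1/3$, then $\sqrt T/C\le N^*\le\lceil10\sqrt T\rceil$.*
4. *If $3\le K<n$, $\theta\le1/2$, $\beta\le1/3$ and $T\ge K^C$, then $N^*\ge2^{K-3}$. The same holds for $K=n\ge3$ if in addition $\theta\le1/3$.*

*Proof.* Parts 1 to 3 follow from Theorems 1 and 2 and the bounds (4) and (5).

For part 4, replace $\tilde f_h(x)$ by $a\tilde f_h(x/b)$, where $aL_0/b^2=L_f$ and $a\chi_0/b=\epsilon$. This preserves $C_K$ and turns $\chi_0$-stationarity into $\epsilon$-stationarity. The new functions belong to $\mathcal F$ once $T\ge L_0\tilde f_h(0)/\chi_0^2$, and this quantity is at most $K^C$. Apply Lemma 6 with $N_0=2^D$. Use Lemmas 8 and 9 when $K<n$, and Lemma 10 when $K=n$. ∎

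The usual complexity measure for probabilistic models is the expected time until some iterate is $\epsilon$-stationary [6, 9]. It does not require the algorithm to recognize that iterate.

**Corollary 1.** *Fix $\theta>0$, $\beta$ and $\lambda>1$. Problem (1) admits an algorithm that reaches an $\epsilon$-stationary point after an expected number of calls and iterates polynomial in $(T,K,n)$ if and only if $\theta>1/2$ or $\beta>1/3$. In that case $O(T\log(2T))$ calls suffice in expectation.*

*Proof.* For sufficiency, repeat the method of Theorem 1 with $\rho=1/2$. For necessity, take $n=K+1$ and $T=K^C$. By Lemma 6, on some instance the first $2^{K-3}$ iterates all fail with probability at least $1/2$. ∎

## 6 Conclusions

For problem (1), the requirement that $\theta$ and $\beta$ be sufficiently large can be replaced by an exact condition: $\theta>1/2$ or $\beta>1/3$. The cardinality constraint changes how much information the estimates carry. Gradients that are accurate half of the time confine an unconstrained stationary point to $\Theta(1/\epsilon)$ candidates. Requiring even one component to vanish can leave exponentially many.

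Some questions remain open. Theorem 2 bounds the length of the list but gives no explicit bound on the number of calls, and we do not know whether polynomially many suffice. The exponent $C$ is not optimized, and the exponential bound does not cover $K\le2$. Algorithm 1 uses $L_f$, $\Delta$, $\theta$ and $\beta$, so an adaptive version would be useful. Finally, the lower bounds concern Assumption 1 alone. They identify the range in which a method must use more, such as convexity or a bound on the errors of failed estimates.
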